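\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{Worst-Case Iteration Counts of the DC Algorithm for\\ $l_1$-$l_2$ Regularized Split Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse solutions of a split feasibility problem $x\in C$, $Ax\in Q$ can be sought by adding an $l_1$-$l_2$ penalty and running the difference of convex algorithm (DCA), as proposed by Moudafi and Gibali. We ask how many iterates can have a stationarity residual, measured relative to the penalty parameter, larger than $\eps\in(0,1)$. The subproblems are solved exactly and the magnitude of the data is not restricted. For sets $C$ in the nonnegative orthant of $\R^n$, $n\ge2$, the worst case is exactly the largest number of nonnegative unit vectors at mutual distances greater than $\eps$. This number is exponential in $n$. For arbitrary $C$ and fixed $n$, the worst case is asymptotic to $c_n\eps^{1-n}$ as $\eps\to0$, where $c_n$ is an explicit multiple of the sphere packing density of $\R^{n-1}$. In the least squares case $C=\R^n$, $Q=\{b\}$, we prove the bound $O(n\eps^{-2}\log(n/\eps))$ for all data. No such polynomial bound survives if $\{b\}$ is replaced by a cube, or $\R^n$ by the orthant: there are instances with $O(d^2)$ rows and columns on which the first $2^d$ iterates have residual above $1/(5d)$. Two planar examples show that the iterates need be neither asymptotically regular nor bounded.
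\end{abstract}

\section{Introduction and Preliminaries}

A signal with few nonzero entries can often be recovered from a small number of linear measurements $b=Ax$, where $A$ is an $m\times n$ matrix. The standard tool is the lasso \cite{T}, which adds the penalty $\gamma\|x\|_1$ to a least squares term. For coherent matrices, Yin, Lou, He and Xin \cite{YLHX} obtained better recovery with the nonconvex penalty $\gamma(\|x\|_1-\|x\|_2)$.

Often one only knows that $Ax$ lies in a nonempty closed convex set $Q$, such as a cube $\{y:\|y-b\|_\infty\le t\}$, and that $x$ lies in a nonempty closed convex set $C$, such as $\R^n_+$. This is the split feasibility problem \cite{CE}, which is used in radiation therapy planning \cite{CBMT}. Moudafi and Gibali \cite{MG} extended the $l_1$-$l_2$ model to this setting. With $P_Q$ the projection onto $Q$, $i_C$ the indicator function of $C$ and $\gamma>0$, they minimize $\Gamma=g-h$, where
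\begin{equation}\label{model}
g=\ell+\gamma\|\cdot\|_1+i_C,\qquad h=\gamma\|\cdot\|_2,\qquad
\ell(x)=\tfrac12\|(I-P_Q)Ax\|_2^2 .
\end{equation}
Their first method is the DCA of \cite{PL}, which here reads
\begin{equation}\label{dca}
x_{k+1}\in\argmin_{x\in\R^n}\big(g(x)-\gamma\langle u_k,x\rangle\big),\qquad
u_k=\begin{cases}x_k/\|x_k\|_2&\text{if }x_k\ne0,\\ 0&\text{if }x_k=0.\end{cases}
\end{equation}
They show that nonzero limit points are stationary when the sequence is asymptotically regular, that is, when $\|x_{k+1}-x_k\|_2\to0$. They then examine this assumption for three classes of sets $Q$. No rate is given.

We study how far these results can be made quantitative. A \emph{run} is a finite or infinite sequence satisfying \eqref{dca}, with $x_0$ arbitrary. Stationarity is measured by
\begin{equation}
\res(x)=\gamma^{-1}\dist\big(\partial g(x),\partial h(x)\big).
\end{equation}
For $x\in C\setminus\{0\}$, the number $\gamma\res(x)$ is the distance from $0$ to
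\[
A^t(I-P_Q)Ax+\gamma\Big(\partial\|x\|_1-\frac{x}{\|x\|_2}\Big)+N_C(x),
\]
so it is the defect in the stationarity condition of \cite{MG}. Throughout, $n\ge2$ and $0<\eps<1$. We call an index $k\ge1$ \emph{bad} if $\res(x_k)>\eps$. Our results are the following.

\begin{itemize}
\item Over all instances with $C\subset\R^n_+$, the largest number of bad indices equals the size of an optimal spherical code in the orthant. It is at least $2^{\lfloor n/16\rfloor}$ for every $\eps<1$. Over all instances, and for fixed $n$, it is asymptotic to $c_n\eps^{1-n}$ as $\eps\to0$, and we identify $c_n$ (Proposition \ref{codes}).
\item If $C=\R^n$ and $Q=\{b\}$, there are $O(n\eps^{-2}\log(n/\eps))$ bad indices, whatever $A$, $b$, $\gamma$ and $x_0$ may be (Proposition \ref{single}).
\item If $C=\R^n$ and $Q$ is a cube, or if $C=\R^n_+$ and $Q=\{b\}$, no bound polynomial in $m$, $n$ and $1/\eps$ holds (Proposition \ref{cube}).
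\end{itemize}
Thus the passage from least squares to split feasibility changes the complexity of the DCA, even for the simplest sets. Our lower bounds use the customary start $x_0=0$, and the bad indices in them come first, so they bound the time needed to reach residual $\eps$. They use data of very different magnitudes, and the iterates necessarily range over many scales (Lemma \ref{basic}(ii)). They are not lower bounds in terms of the bit length of the input.

The closest earlier results concern general DC programs. Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ} proved a tight $O(\eps^{-2})$ iteration bound when one component is smooth; see also \cite{RPG,GT}. These bounds involve curvature constants and the initial objective gap, and the examples attaining them are not built within the model \eqref{model}. Ouyang and Yates \cite{OY} proved that global $l_1$-$l_2$ minimization is NP-hard, which does not bound the time to reach a nearly stationary point. We know of no earlier bound for \eqref{dca} that is independent of the data.

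Several of our tools are borrowed. The directions $u_k$ follow the generalized power method \cite{JNRS} for the conjugate of $g$. Lemmas \ref{basic} and \ref{interp} adapt cyclic monotonicity \cite{R} and smooth convex interpolation \cite{THG}. We order spherical codes by the nearest neighbor rule for the traveling salesman problem \cite{RSL}. The cube example uses the long path of Horn, Goldberg and Deb \cite{HGD} and disjunctive formulations \cite{B}. Its use of separated scales is inspired by the lower bound of Allamigeon, Benchimol, Gaubert and Joswig for interior point methods \cite{ABGJ}.

Section \ref{main} begins with the basic inequalities and then proves the three results above. Section \ref{examples} gives two examples concerning asymptotic regularity and boundedness. The Appendix contains the polyhedral construction needed for cubes.

\section{Computational complexity}\label{main}

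\subsection{DCA}

Replacing $(A,Q,\gamma)$ by $(\gamma^{-1/2}A,\gamma^{-1/2}Q,1)$ divides $g$ and $h$ by $\gamma$. It changes neither the runs nor the residuals. We therefore take $\gamma=1$ from now on, and every example below transfers to any $\gamma>0$. We write $\one=(1,\dots,1)$.

For any sequence $(x_k)$, with $u_k$ as in \eqref{dca}, set
\[
r_k=\|x_k\|_2,\qquad c(j,k)=r_k-\langle u_j,x_k\rangle,\qquad
\delta_k=\sqrt{2-2\langle u_{k-1},u_k\rangle}.
\]
Then $0\le c(j,k)\le2r_k$ and $c(k-1,k)=r_k\delta_k^2/2$. If $x_j$ and $x_k$ are nonzero, then $c(j,k)=r_k\|u_k-u_j\|_2^2/2$.

Now let $(x_k)$ be a run, and let $\mu_k$ be the optimal value in \eqref{dca}. For $k\ge1$, the optimality condition provides $s_k\in\partial\|x_k\|_1$ such that
\begin{equation}\label{opt}
u_{k-1}-s_k\in\partial(\ell+i_C)(x_k).
\end{equation}
In particular $u_{k-1}\in\partial g(x_k)$. If $x_k=0$, this gives $\res(x_k)=0$, because $\partial h(0)$ is the unit ball. Otherwise it gives $\res(x_k)\le\|u_k-u_{k-1}\|_2\le\delta_k$. So a bad index $k$ has $x_k\ne0$ and $\delta_k>\eps$.

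\begin{lemma}\label{basic}
Every run satisfies, for $0\le j<k$,
\begin{equation}\label{key}
\sum_{i=j+1}^k c(i-1,i)\ \le\ \mu_j-\Gamma(x_k)\ \le\ c(j,k)-\big(\|x_k\|_1-\langle s_{j+1},x_k\rangle\big)\ \le\ c(j,k).
\end{equation}
Moreover:

(i) If $j<k$ and $x_j,x_k\neq0$, then $\|u_k-u_j\|_2\ge\delta_k$.

(ii) For $r>0$ and $\kappa>1$, at most $9\eps^{-2}\lceil\log_2\kappa\rceil$ bad indices satisfy $r\le r_k\le\kappa r$.
\end{lemma}

\begin{proof}
By definition, $\mu_{i-1}=\Gamma(x_i)+c(i-1,i)$. Testing the next subproblem at $x_i$ gives $\mu_i\le\Gamma(x_i)$. Adding these relations proves the first inequality. By \eqref{opt} and $\langle s_{j+1},x_{j+1}\rangle=\|x_{j+1}\|_1$,
\[
\ell(x_k)\ge\ell(x_{j+1})+\langle u_j-s_{j+1},x_k-x_{j+1}\rangle=\mu_j+\langle u_j-s_{j+1},x_k\rangle,
\]
which is the second inequality. The third holds because $\|s_{j+1}\|_\infty\le1$.

Assertion (i) is the consequence $c(k-1,k)\le c(j,k)$ of \eqref{key}. For (ii), suppose that $p\ge2$ bad indices have norms in $[r,2r]$. Let $j$ be the first and $k$ the last of them. Then $(p-1)r\eps^2/2\le c(j,k)\le4r$, so $p\le9\eps^{-2}$. Finally, $\lceil\log_2\kappa\rceil$ intervals of this type cover $[r,\kappa r]$.
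\end{proof}

By (i), each new direction is at least as close to its predecessor as to any earlier direction. Read backwards, the directions therefore form a nearest neighbor tour.

\subsection{General convex sets}

We first prove a converse to \eqref{key}.

\begin{lemma}\label{interp}
Let $x_0=0$, and let $x_1,x_2,\dots$ be a finite or bounded infinite sequence of vectors with positive entries. Let $(G_k)$ be a bounded real sequence, and for $j,k\ge1$ put
\[
f_k=G_k-\|x_k\|_1+\|x_k\|_2,\qquad w_k=u_{k-1}-\one,\qquad
\sigma_{jk}=G_j+c(k-1,j)-G_k-c(k-1,k).
\]
Assume that $\inf_{j\ne k}\sigma_{jk}>0$ for each $k$, and that for some constant $L$,
\[
\|w_j-w_k\|_2^2+(f_j-f_k)^2\le L\sigma_{jk}\qquad\text{for all }j,k.
\]
Then there are an injective $(n+1)\times n$ matrix $A$ and a compact convex set $Q$ with the following property, both for $C=\R^n$ and for $C=\R^n_+$. Each $x_k$ is the unique DCA successor of $x_{k-1}$, and $\res(x_k)=\|u_k-u_{k-1}\|_2$.

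For a finite sequence, $Q$ is a polytope, and suitable numbers $G_k$ exist whenever
\begin{equation}\label{strict}
\sum_{i=j+1}^k c(i-1,i)<c(j,k)\qquad\text{for }0\le j\le k-2.
\end{equation}
\end{lemma}

\begin{proof}
Since the entries are positive, $\sigma_{jk}=f_j-f_k-\langle w_k,x_j-x_k\rangle$. For large $a>0$, define
\[
Ax=(ax,0),\qquad
\nu_k=\Big(\frac{w_k}{a},\ \sqrt{a^2+2f_k-\|w_k\|_2^2/a^2}\Big),\qquad q_k=Ax_k-\nu_k .
\]
Then $A^t\nu_k=w_k$ and $\frac12\|\nu_k\|_2^2=\frac12a^2+f_k$. As $(f_k)$ and $(w_k)$ are bounded,
\[
\|\nu_j-\nu_k\|_2^2\le O(a^{-2})\big(\|w_j-w_k\|_2^2+(f_j-f_k)^2\big)
\]
uniformly in $j$ and $k$. Fix $a$ so large that the right side is at most $\sigma_{jk}$. Then
\[
\langle\nu_k,q_j-q_k\rangle=\langle w_k,x_j-x_k\rangle-\langle\nu_k,\nu_j-\nu_k\rangle
=-\sigma_{jk}+\tfrac12\|\nu_j-\nu_k\|_2^2\le-\tfrac12\sigma_{jk}.
\]
Let $Q$ be the convex hull of the closure of $\{q_j\}$. Since $\inf_{j\ne k}\sigma_{jk}>0$, the point $q_k$ is the unique maximizer of $\langle\nu_k,\cdot\rangle$ on $Q$. In particular $P_Q(Ax_k)=q_k$.

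For any $x$, with $q=P_Q(Ax)$, expanding the square gives
\[
\ell(x)=\ell(x_k)+\langle w_k,x-x_k\rangle+\langle\nu_k,q_k-q\rangle+\tfrac12\|A(x-x_k)+q_k-q\|_2^2 .
\]
The last two terms are nonnegative, and both vanish only if $x=x_k$. Hence $x_k$ is the unique minimizer of $\ell+\langle\one-u_{k-1},\cdot\rangle$. This function lies below $g-\langle u_{k-1},\cdot\rangle$ and coincides with it near $x_k$. So $x_k$ is the unique successor of $x_{k-1}$. Also $g$ is differentiable at $x_k$ with gradient $u_{k-1}$, which gives the residual.

Finally, suppose that the sequence is finite and satisfies \eqref{strict}. Put $G_k=-kt-\sum_{i=1}^kc(i-1,i)$ with $t>0$. For $j<k$ we get $\sigma_{jk}\ge t$. For $j>k$ we get
\[
\sigma_{jk}=c(k-1,j)-\sum_{i=k}^jc(i-1,i)-(j-k)t,
\]
which is positive for small $t$. The constant $L$ then exists by finiteness.
\end{proof}

An \emph{$\eps$-code} is a set of unit vectors whose mutual Euclidean distances exceed $\eps$. Let $M(n,\eps)$ and $M_+(n,\eps)$ be the largest sizes of an $\eps$-code in $\R^n$ and in $\R^n_+$, respectively. Let $\omega_d$ be the volume of the unit ball of $\R^d$, and let $\Delta_d$ be the optimal sphere packing density of $\R^d$.

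We use the following case of the best-packing theorem in \cite{BHS}. If $S$ is a compact Lipschitz image of a bounded subset of $\R^d$ and has $d$-dimensional volume $v>0$, then the largest size of an $\eps$-separated subset of $S$ is asymptotic to $\Delta_dv/(\omega_d(\eps/2)^d)$ as $\eps\to0$.

\begin{proposition}\label{codes}
Let $n\ge2$ and $0<\eps<1$.

(i) Every run has at most $M(n,\eps)$ bad indices. If $C\subset\R^n_+$, it has at most $M_+(n,\eps)$.

(ii) There are an injective $(n+1)\times n$ matrix $A$ and a polytope $Q$ such that, both for $C=\R^n_+$ and for $C=\R^n$, the first $M_+(n,\eps)$ iterates after $x_0=0$ are uniquely determined and have residual greater than $\eps$. Moreover $M_+(n,\eps)\ge2^{\lfloor n/16\rfloor}$.

(iii) Let $N(n,\eps)$ be the largest number of bad indices over all instances and runs in $\R^n$. For fixed $n$, as $\eps\to0$,
\begin{equation}\label{asym}
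N(n,\eps)=M_+(n,\eps)+O\big(\eps^{-(n-1)^2/n}\big)\ \sim\ \frac{n\,\omega_n\,\Delta_{n-1}}{2\,\omega_{n-1}}\ \eps^{1-n}.
\end{equation}
\end{proposition}

\begin{proof}
(i) By Lemma \ref{basic}(i), the directions at bad indices are distinct and form an $\eps$-code. The corresponding iterates lie in $C$.

(ii) Take an $\eps$-code in $\R^n_+$ of size $N=M_+(n,\eps)$. After a small perturbation on the sphere, it is still an $\eps$-code, all entries are positive, and all pairwise distances are different. Call any of its points $u_N$. For $k=N,\dots,2$, let $u_{k-1}$ be the point nearest to $u_k$ among those not yet named. With $u_0=0$, we obtain
\[
\langle u_{k-1}-u_j,u_k\rangle>0\qquad\text{for }0\le j\le k-2 .
\]
Put $x_0=0$ and $x_k=r_ku_k$, where $r_1=1$ and $r_2,r_3,\dots$ are chosen successively so that
\[
r_k\langle u_{k-1}-u_j,u_k\rangle>\sum_{i=1}^{k-1}c(i-1,i)\qquad\text{for }0\le j\le k-2.
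\]
The left side is $c(j,k)-c(k-1,k)$, so \eqref{strict} holds. Lemma \ref{interp} gives an instance with $\res(x_1)=1$ and $\res(x_k)=\|u_k-u_{k-1}\|_2>\eps$ for $2\le k\le N$.

For the last claim we may assume that $w=\lfloor n/16\rfloor\ge1$. Among the $w$-element subsets of $\{1,\dots,n\}$, the proportion that meet a given one in more than $w/2$ elements is at most $2^w(w/n)^{w/2}\le2^{-w}$. Greedy selection therefore gives $2^w$ such sets with pairwise intersections of size at most $w/2$. Their normalized indicator vectors are at distance at least $1$ from each other.

(iii) By (ii), $N(n,\eps)\ge M_+(n,\eps)$. For the upper bound, call a bad index $j$ \emph{stable} if $x_{j+1}$ exists and lies in the same open orthant as $x_j$. Then $s_{j+1}$ is the sign vector of $u_j$. For every $k$ and every coordinate $i$, it follows that
\[
u_{j,i}u_{k,i}+|u_{k,i}|-s_{j+1,i}u_{k,i}\ \ge\ |u_{j,i}|\,|u_{k,i}|.
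\]
Indeed, equality holds if the signs agree, and otherwise the left side is $(2-|u_{j,i}|)|u_{k,i}|$. Write $\bar u$ for the vector of absolute values of the entries of $u$. For a bad index $k>j$, dividing \eqref{key} by $r_k$ now gives $\delta_k^2/2\le1-\langle\bar u_j,\bar u_k\rangle$. Hence $\|\bar u_j-\bar u_k\|_2>\eps$, and there are at most $M_+(n,\eps)$ stable bad indices.

Let $j$ be a bad index that is neither stable nor the last index of the run. We have $x_{j+1}\ne0$, because $0<c(j-1,j)\le c(j-1,j+1)$. Some coordinate satisfies $u_{j,i}u_{j+1,i}\le0$, and therefore $|u_{j,i}|\le\delta_{j+1}$. Put $\theta=\eps^{1-1/n}\ge\eps$. For the indices with $\delta_{j+1}>\theta$, the points $u_{j+1}$ form a $\theta$-code, so there are $O(\theta^{1-n})$ of them. For the other indices, the points $u_j$ form an $\eps$-code within distance $\theta$ of the coordinate hyperplanes. Comparing areas shows that there are $O(\theta\eps^{1-n})$ of these. Both bounds equal $O(\eps^{-(n-1)^2/n})$.

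The last relation in \eqref{asym} follows from the best-packing theorem, since the part of the unit sphere in $\R^n_+$ has area $2^{-n}n\omega_n$.
\end{proof}

\begin{remark}
For $n=2,3,4$ the constant in \eqref{asym} is $\pi/2$, $\pi/\sqrt3$ and $\pi^2/(4\sqrt2)$; the last value uses the Kepler theorem \cite{Ha}. Note also that from $x_0=0$ one always has $\res(x_1)\le1$. By (ii), reaching any prescribed level below $1$ can take exponentially many steps.
\end{remark}

\begin{remark}\label{limit}
By (i), $\res(x_k)\to0$ along every infinite run. The graphs of $\partial g$ and $\partial h$ are closed and $\partial h$ is bounded, so every limit point $x^*$ satisfies $\partial g(x^*)\cap\partial h(x^*)\ne\emptyset$. Thus asymptotic regularity is not needed in \cite[Proposition 2.1(iii)]{MG}. For bounded runs, this qualitative fact also follows from the general theory in \cite{PL}.
\end{remark}

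\subsection{The least squares case}

By Lemma \ref{basic}(ii), a run with many bad indices must visit many scales. For a quadratic data term we show that, with few exceptions, these scales are tied to the singular values of $A$.

\begin{proposition}\label{single}
Let $C=\R^n$ and $Q=\{b\}$, and let $A$ have $\rho$ distinct nonzero singular values. For $0<\eps<1$, every run has at most
\[
10(\rho+1)\,\eps^{-2}\,\big\lceil\log_2(2^{15}n\,\eps^{-6})\big\rceil
\]
bad indices.
\end{proposition}

\begin{proof}
Put $H=A^tA$, $D=4\sqrt n$ and $K=8D^2/\eps^2$. By \eqref{opt}, $\nabla\ell(x_k)=u_{k-1}-s_k$. Hence
\begin{equation}\label{HD}
\|H(x_j-x_k)\|_2\le2+2\sqrt n\le D\qquad\text{for }j,k\ge1 .
\end{equation}
There are finitely many bad indices, and we may assume there is one. Let $i$ be a bad index for which $r_i$ is least. By Lemma \ref{basic}(ii), at most $9\eps^{-2}\lceil\log_2K\rceil$ bad indices $j$ have $r_j\le Kr_i$.

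Consider a bad index $j$ with $r_j>Kr_i$. Let $z$ be the orthogonal projection of $x_j-x_i$ onto the span of the eigenvectors of $H$ with eigenvalue at most $K/r_j$. By \eqref{HD}, the remaining component has norm at most $Dr_j/K$. Therefore
\begin{equation}\label{near}
\|z-x_j\|_2\le r_i+\frac{Dr_j}{K}\le\frac{2Dr_j}{K}=\frac{\eps^2r_j}{4D}.
\end{equation}
In particular $0<\|z\|_2\le2r_j$, so $H$ has an eigenvalue not exceeding $K/r_j$. Let $\lambda=\lambda(j)$ be the largest one.

The function $\varphi(y)=\langle u_{j-1}-s_j-u_j,y\rangle+\|y\|_1$ is $D$-Lipschitz, and
\[
\varphi(x_j)=-c(j-1,j)\le-\eps^2r_j/2.
\]
By \eqref{near}, $\varphi(z)\le-\eps^2r_j/4$. For $t\ge0$, the triangle inequality for $\|\cdot\|_1$ gives
\begin{align*}
0\le g(x_j+tz)-\langle u_j,x_j+tz\rangle
&\le\Gamma(x_j)+t\varphi(z)+\tfrac12t^2\langle Hz,z\rangle\\
&\le\Gamma(x_j)-\tfrac14t\eps^2r_j+2t^2\lambda r_j^2 .
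\end{align*}
This forces $\lambda>0$. Let $k>j$ be an index of the run. Taking $t=\eps^2/(16\lambda r_j)$ and using \eqref{key}, we obtain
\[
2r_k\ \ge\ c(j-1,k)\ \ge\ \mu_{j-1}-\Gamma(x_k)\ \ge\ \Gamma(x_j)-\mu_j\ \ge\ \frac{\eps^4}{128\lambda}.
\]
Now group the bad indices with $r_j>Kr_i$ according to the value $\lambda(j)$. There are at most $\rho$ groups. In the group with value $\lambda$, every index except the first has its norm in the interval $[\eps^4/(256\lambda),K/\lambda]$. The ratio of the endpoints is $2^{15}n\eps^{-6}$. Applying Lemma \ref{basic}(ii) to each group and adding the counts proves the claim.
\end{proof}

\begin{remark}
We always have $\rho\le\min(m,n)$. If $A$ has orthonormal rows, then $\rho=1$ and the bound is $O(\eps^{-2}\log(n/\eps))$.
\end{remark}

\subsection{Cubes and sign constraints}

The polytope in Proposition \ref{codes}(ii) has one vertex for each iterate. We now produce exponentially long runs from a polynomial number of linear constraints.

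The directions will follow a version of the long path of \cite{HGD}. Let
\[
\alpha_0=(1,1,0,0),\qquad\alpha_1=(0,1,1,0),\qquad\alpha_2=(0,0,1,1),
\]
and let $V_1$ be the list $(\alpha_0,\alpha_1,\alpha_2)$. Given $V_d=(v_1,\dots,v_N)$, define
\begin{equation}\label{path}
V_{d+1}=\big((\alpha_0,v_1),\dots,(\alpha_0,v_N),\ (\alpha_1,v_N),\ (\alpha_2,v_N),\dots,(\alpha_2,v_1)\big).
\end{equation}
Then $V_d$ consists of $N=2^{d+1}-1$ vectors in $\{0,1\}^{4d}$, each with $2d$ ones. Since $\langle\alpha_i,\alpha_j\rangle=2-|i-j|$, induction on $d$ gives
\begin{equation}\label{inner}
\langle v_i,v_{i+1}\rangle=2d-1,\qquad\langle v_i,v_j\rangle\le2d-2\quad\text{if }|i-j|\ge2 .
\end{equation}

For $y\in\R^{4d}$ put $|y|=\|y\|_1/(2d)$, so that $|v_j|=1$. We say that a cone has \emph{size} $s$ if it is a linear image of a set $\{w\in\R^s_+:Ew=0\}$. The next lemma, proved in the Appendix, gives a cone of small size that assigns a separate scale to each $v_j$.

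\begin{lemma}\label{counter}
Let $d\ge1$ and $0<\eta<1$. There are numbers $R_1,\dots,R_N$ with $R_1=1$ and $R_j\le\eta R_{j+1}$, and a cone $Z\subset\R^{4d}_+\times\R_+$ of size $3d^2+3d+1$, such that:

(a) $Z$ contains $(0,1)$ and all the points $(R_jv_j,1)$.

(b) For each $(y,z)\in Z$ there are $\lambda_j\in[0,R_jz]$ with $\big|y-\sum_j\lambda_jv_j\big|\le\eta|y|$.
\end{lemma}

\begin{proposition}\label{cube}
For every $d\ge1$ there is an instance of each of the following two types, with $n\le12d^2$ and $m\le3n+1$:

(i) $C=\R^n$ and $Q=\{y:\|y-b\|_\infty\le t\}$ for some $b$ and some $t>0$;

(ii) $C=\R^n_+$ and $Q=\{b\}$.

\noindent In these instances all subproblems have solutions, and every run from $x_0=0$ satisfies
\[
\res(x_k)>\frac1{5d}\qquad\text{for }1\le k\le2^d.
\]
\end{proposition}

\begin{proof}
Fix $d$. We build the instances from Lemma \ref{counter} and then take $\eta$ small.

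\emph{Step 1: a polytope.} Write $Z=\{(Yw,\zeta(w)):w\in\R^s_+,\ Ew=0\}$, where $Y$ and $\zeta$ are linear and $s=3d^2+3d+1$. Choose $T>0$ so that each point in (a) comes from some $w$ with $\|w\|_1\le T$. Put $n=4d+s+1\le12d^2$ and
\[
P=\Big\{\Big(v_1+Yw,\ \frac\eta Tw,\ \frac\eta Tw_0\Big):\ w\ge0,\ w_0\ge0,\ Ew=0,\ \zeta(w)=1,\ \langle\one,w\rangle+w_0=T\Big\}.
\]
This is a polytope of the form $\{x\in\R^n_+:Bx=e\}$, and we may assume that $B$ has at most $n$ rows. Identify $\R^{4d}$ with the first block of coordinates. Every point of $P$ can be written as
\begin{equation}\label{form}
v_1+y+\omega,\qquad(y,1)\in Z,\quad\|\omega\|_1=\eta,
\end{equation}
where $\omega\ge0$ vanishes on the first block. The values $y=0$ and $y=R_jv_j$ all occur.

Put $\beta=\sqrt{2d}=\|v_j\|_2$. Let $\psi(x)$ be $1-\beta^{-1}+\frac32\beta^{-3}$ times the sum of the first $4d$ entries of $x$. For $\|u\|_2\le1$, let
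\[
\Phi_u(x)=\|x\|_1-\psi(x)-\langle u,x\rangle .
\]
These functions are linear on $\R^n_+$, and they have a common Lipschitz constant $L$ that depends only on $d$. For $y\in\R^{4d}_+$ and all $i,j$,
\begin{equation}\label{Phi}
\Phi_0(y)=\frac{2d-\frac32}{\beta}\,|y|,\qquad
\Phi_{v_i/\beta}(v_j)=\frac{2d-\langle v_i,v_j\rangle-\frac32}{\beta}.
\end{equation}

\emph{Step 2: the instances.} Describe $P$ by at most $3n$ inequalities $Fx\le f$. Choose $W>0$ such that $Fx\ge f-W\one$ on $P$. For large $a>0$, take
\begin{align*}
\text{in case (i):}\quad&Ax=\big(aFx,\ \psi(x)/a\big),&&Q=a\Big(\prod\nolimits_i[f_i-W,f_i]\times[1,1+W]\Big),\\
\text{in case (ii):}\quad&Ax=\big(aBx,\ \psi(x)/a\big),&&Q=\{(ae,a)\}.
\end{align*}
In both cases the last row contributes to $\ell$ a convex function of $\psi$, which equals $\frac12a^2-\psi+\psi^2/(2a^2)$ for $\psi\le a^2$. This contribution is therefore at least $\frac12a^2-\psi$ everywhere.

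By Hoffman's theorem \cite{Ho}, the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. So there is $\theta>0$, independent of $a$, such that
\begin{equation}\label{lower}
g(x)-\langle u,x\rangle-\tfrac12a^2\ \ge\ \Phi_u(x)+\theta a^2\dist(x,P)^2\qquad\text{for all }x.
\end{equation}
In particular, all subproblems have solutions. On $P$ the two sides of \eqref{lower} differ by $O(a^{-2})$.

Let $x$ minimize the left side of \eqref{lower}. Let $x'$ be its projection onto $P$, and put $\tau=\|x-x'\|_2$. Then
\[
\theta a^2\tau^2-L\tau+\Phi_u(x')\le\min_P\Phi_u+O(a^{-2}).
\]
Since $\Phi_u(x')\ge\min_P\Phi_u$, we get $\tau=O(a^{-2})$, uniformly in $u$. We can thus fix $a=a(\eta)$ so large that the two sides of \eqref{lower} differ by at most $\eta$ on $P$, and that every such minimizer satisfies
\begin{equation}\label{approx}
\|x-x'\|_2\le\eta,\qquad\Phi_u(x')\le\min_P\Phi_u+\eta .
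\end{equation}

\emph{Step 3: the iterates.} In what follows, $o(\cdot)$ refers to $\eta\to0$ with $d$ fixed, and it is uniform over runs. We claim that
\begin{equation}\label{track}
x_k=R_k\big(v_k+o(1)\big)\qquad\text{for }1\le k\le N.
\end{equation}
For $k=1$, write $x_1'$ as in \eqref{form} and compare it with a point of $P$ that has $y=0$. By \eqref{Phi} and \eqref{approx}, $|y|=O(\eta)$, as required.

Assume \eqref{track} for some $k<N$, so that $u_k=v_k/\beta+o(1)$. Put $R=R_{k+1}\ge1/\eta$. Write $x_{k+1}'$ as in \eqref{form}, apply (b), and set $\Lambda=\sum_{j>k+1}\lambda_j$. We have $\lambda_j\le\eta R$ for $j\le k$, $\lambda_{k+1}\le R$, and $(1-\eta)|y|\le\sum_j\lambda_j$. Hence
\[
x_{k+1}'=\lambda_{k+1}v_{k+1}+\sum_{j>k+1}\lambda_jv_j+o(R+\Lambda).
\]
By \eqref{inner} and \eqref{Phi},
\[
\Phi_{u_k}(x_{k+1}')\ge\frac{\Lambda-\lambda_{k+1}}{2\beta}-o(R+\Lambda).
\]
On the other hand, $P$ contains a point $\hat x=R(v_{k+1}+o(1))$, and
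\begin{equation}\label{test}
\Phi_{u_k}(\hat x)=-\frac{R}{2\beta}+o(R).
\end{equation}
Now \eqref{approx} gives $\Lambda+(R-\lambda_{k+1})\le o(R+\Lambda)$. Both terms on the left are nonnegative, so both are $o(R)$. This proves \eqref{track} for $k+1$.

\emph{Step 4: the residuals.} Let $1\le k<N$, keep $R$ and $\hat x$ as above, and take any $\xi\in\partial g(x_k)$. By \eqref{track}, $x_k=o(R)$. The subgradient inequality, \eqref{lower} and \eqref{test} give
\[
\langle\xi-u_k,\hat x-x_k\rangle\le\Phi_{u_k}(\hat x)+\eta-\Phi_{u_k}(x_k)=-\frac R{2\beta}+o(R).
\]
Since $\|\hat x-x_k\|_2=\beta R+o(R)$, we obtain
\[
\res(x_k)\ge\frac1{2\beta^2}-o(1)=\frac1{4d}-o(1).
\]
It remains to take $\eta$ small and to note that $N-1\ge2^d$.
\end{proof}

\begin{remark}
For the same dimensions and $\eps=1/(5d)$, Proposition \ref{single} allows only $O(d^4\log(2d))$ bad indices in the least squares case.
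\end{remark}

\section{Two examples in the plane}\label{examples}

Residuals always tend to zero along an infinite run, but the iterates themselves can behave badly. In both examples below, $C=\R^2$, $\gamma=1$, $x_0=0$, and every subproblem along the run has a unique solution.

The first example shows that the asymptotic regularity statement \cite[Proposition 2.2]{MG} does not extend to all sets $Q$, even when $\Gamma$ is coercive.

\begin{proposition}\label{osc}
Let $r_2,r_3,\dots$ be any sequence in $[1,\frac54]$. There are an injective $3\times2$ matrix $A$ and a compact convex set $Q\subset\R^3$ for which the run from $0$ is unique and satisfies $\|x_k\|_2=r_k$ for all $k\ge2$. In particular, $\|x_{k+1}-x_k\|_2\ge\frac14$ can hold for every $k$.
\end{proposition}

\begin{proof}
Put $r_1=\frac12$ and $\theta_k=2^{-k}$. We apply Lemma \ref{interp} with
\[
x_k=r_k(\cos\theta_k,\sin\theta_k),\qquad G_k=\theta_k^2/4.
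\]
Let $k\ge2$. Then $G_k+c(k-1,k)\le\frac78\theta_k^2$. For $j<k$ this gives
\[
\sigma_{jk}\ge\tfrac14\theta_j^2-\tfrac78\theta_k^2\ge\tfrac1{32}\theta_j^2.
\]
For $j>k$ we have $\frac32\theta_k\le\theta_{k-1}-\theta_j\le\frac12$. Since $1-\cos t\ge\frac49t^2$ on $[0,\frac12]$, we get $c(k-1,j)\ge\theta_k^2$, and so $\sigma_{jk}\ge\frac18\theta_k^2$. Finally, $\sigma_{j1}\ge1-\frac1{16}-\frac12$ for $j>1$.

Thus $\sigma_{jk}\ge\theta_i^2/32$ whenever $j\ne k$, where $i=\min(j,k)$. We also have $\|w_j-w_k\|_2\le2\theta_i$. Moreover $|f_k|\le2\theta_k$, so $|f_j-f_k|\le4\theta_i$. The hypotheses of the lemma follow. For the last assertion, let $r_k$ alternate between $1$ and $\frac54$.
\end{proof}

The second example shows that the coercivity and boundedness statements in \cite[Proposition 2.1(i),(ii)]{MG} need an additional hypothesis.

\begin{proposition}
Let $A=I$ and $Q=\{\one+p:\ p_1>0,\ p_1^2p_2\ge1\}\subset\R^2$. The run from $0$ is unique, and $\|x_k\|_2\to\infty$.
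\end{proposition}

\begin{proof}
Suppose that $u_k=(a,a')$ has entries in $[0,1)$. The objective of the subproblem is at least
\[
\min_{q\in Q}\tfrac12\|x-q\|_2^2+\langle\one-u_k,x\rangle,
\]
with equality for $x\ge0$. Minimizing first over $x$ and then over $q=\one+p$ shows that this lower bound has the unique minimizer $p+u_k$, where
\[
\frac{p_2}{p_1}=p_1^{-3}=\frac{1-a}{2(1-a')}.
\]
This point has positive entries, so it is the unique successor $x_{k+1}$.

Let $t_k$ be the ratio of the second entry of $x_k$ to the first. Then $t_1=\frac12$. Suppose that $k\ge1$ and $t_k=a'/a\le1$. Since $(a-a')(1-a-a')\le0$, we have $(1-a)/(1-a')\le t_k$. Hence $p_2/p_1\le t_k/2$ and $p_1\ge(2/t_k)^{1/3}\ge a$. Consequently
\[
t_{k+1}=\frac{p_2+a'}{p_1+a}\le t_k\,\frac{p_1/2+a}{p_1+a}\le\frac34t_k.
\]
So $t_k\to0$, and $\|x_{k+1}\|_2\ge(2/t_k)^{1/3}\to\infty$.
\end{proof}

\section*{Concluding remarks}

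With exact subproblem solutions, the DCA for \eqref{model} reaches residual $\eps$ in a number of steps that depends only on $n$ and $\eps$. We determined the worst case exactly for $C\subset\R^n_+$, and asymptotically in each fixed dimension for general $C$. The count is polynomial in the dimensions and $1/\eps$ for unconstrained least squares. This fails for cubes and for nonnegative least squares.

The results also bear on stopping rules. The test ``$x_k=0$ or $\|u_k-u_{k-1}\|_2\le\eps$'' certifies $\res(x_k)\le\eps$, and by Lemma \ref{basic}(i) it is met within $M(n,\eps)+1$ steps. By Proposition \ref{osc}, a test on $\|x_{k+1}-x_k\|_2$ may never be met.

We have not treated the forward-backward and Mine--Fukushima schemes of \cite{MG}. We also do not know whether Proposition \ref{single} extends to Euclidean balls $Q$, or whether Proposition \ref{cube} holds with a residual bound independent of $d$.

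\section{Appendix}

We prove Lemma \ref{counter} by induction on $d$. The list $V_{d+1}$ contains two copies of $V_d$, and using one cone for each copy would double the size at every level. We let a single cone serve both copies, at different scales.

\subsection{The cone generated by the path}

Let $K_d$ be the convex cone generated by $V_d=(v_1,\dots,v_N)$. The function $|\cdot|$ is linear on $K_d$, and \eqref{path} gives
\[
K_{d+1}=\big\{(t_0\alpha_0+t_1\alpha_1+t_2\alpha_2,\ y+t_1v_N):\ t_0,t_1,t_2\ge0,\ y\in K_d,\ |y|=t_0+t_2\big\}.
\]
For the inclusion $\supset$, split $y$ in the proportion $t_0:t_2$. It follows that $K_d$ has size $3d$.

Let $J$ reverse the first four coordinates of $\R^{4d}$, so that $Jv_j=v_{N+1-j}$. Put $v^*=(\alpha_1,v_N)$ and
\[
L_0y=\Big(\frac{\langle\one,y\rangle}{2d}\,\alpha_0,\ y\Big),\qquad
L_2y=\Big(\frac{\langle\one,y\rangle}{2d}\,\alpha_2,\ Jy\Big).
\]
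Then $V_{d+1}=(L_0v_1,\dots,L_0v_N,v^*,L_2v_1,\dots,L_2v_N)$. With $|\cdot|$ normalized according to the dimension, we have $|L_0y|=|L_2y|\le|y|$, with equality for $y\ge0$.

\subsection{Proof of Lemma \ref{counter}}

For $d=1$, take $R_j=\eta^{1-j}$ and
\[
Z=\Big\{\Big(\sum\nolimits_j\lambda_jv_j,\ z\Big):\ 0\le\lambda_j\le R_jz\Big\}.
\]
This cone has size $7$, counting three slack variables.

For the step from $d$ to $d+1$, put $\xi=\eta/4$. Let $Z'$ and $R_1',\dots,R_N'$ be given by the lemma for $d$ and $\xi$. Put $D=R_N'/\xi$ and $\tau=\xi/D$, so that $D\ge1$ and $\tau\le\xi$. Define
\[
R_j=R_j',\qquad R_{N+1}=D,\qquad R_{N+1+j}=DR_j'/\tau\qquad(1\le j\le N).
\]
These numbers have the required growth. Let $Z$ consist of all pairs
\[
(y,z)=(L_0p+\lambda v^*+L_2q,\ z),\qquad p,q\in K_d,\quad\lambda,z\ge0,
\]
for which there is a number $z'$ with
\begin{equation}\label{cons}
(p+\tau q,z')\in Z',\qquad|p|\le\xi Dz,\qquad\lambda\le Dz,\qquad z'\le Dz,\qquad z'\le z+\tau|q|.
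\end{equation}
This description uses the variables of $Z'$, two copies of $K_d$, the variables $\lambda$ and $z$, and four slacks. The size therefore increases by $6d+6$, as required.

\emph{Property (a).} Take $z=1$, and let the variables not mentioned be zero. This already gives $(0,1)$. The first $N$ points come from $p=R_j'v_j$ and $z'=1$. The middle point comes from $\lambda=D$. The last $N$ points come from $q=(DR_j'/\tau)v_j$ and $z'=D$.

\emph{Property (b).} We have $|y|=|p|+\lambda+|q|$. By the induction hypothesis,
\[
p+\tau q=\sum_j\lambda_j'v_j+e,\qquad0\le\lambda_j'\le R_j'z',\qquad|e|\le\xi(|p|+\tau|q|).
\]
Since $q\in K_d$, we can also write $q=\sum_j\lambda_j''v_j$ with $0\le\lambda_j''\le|q|$. We always give $v^*$ the coefficient $\lambda$. The other coefficients depend on the size of $q$.

\emph{Case 1: $|q|\le Dz$.} By \eqref{cons}, $z'\le(1+\xi)z$. Give $L_0v_j$ the coefficient $\lambda_j'/(1+\xi)$, and give $L_2v_j$ the coefficient $\lambda_j''$. These lie in the required intervals. The error is at most
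\[
\frac{|\xi p-\tau q+e|}{1+\xi}\le2\xi|y|.
\]

\emph{Case 2: $Dz<|q|\le Dz/\tau$.} Give $L_0v_j$ the coefficient $0$, and give $L_2v_j$ the coefficient $\lambda_j''\le R_{N+1+j}z$. The error is $|p|\le\xi Dz\le\xi|y|$.

\emph{Case 3: $|q|>Dz/\tau$.} Now $|p|\le\xi\tau|q|$, and hence $|e|\le2\xi\tau|q|$. Give $L_0v_j$ the coefficient $0$, and give $L_2v_j$ the coefficient $\lambda_j'/\tau$. The latter is at most $R_{N+1+j}z$ because $z'\le Dz$. The error is at most
\[
|p|+\frac{|e-p|}{\tau}\le4\xi|q|\le4\xi|y|.
\]

In every case the error is at most $\eta|y|$, which completes the induction. \qed

\end{document}
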